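# Sharp Rates for Weak-to-Strong Learning in Decision Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** When outcomes are expensive to observe and contexts are not, a decision maker can fit a weak model on $n$ labeled points and let it supervise the decision-aware training of a strong model on $N$ unlabeled contexts. Ji and Xu (2026) bound the excess decision risk of this weak-to-strong (W2S) procedure. Their bound has rate $N^{-1/2}$, and we show that it is never of smaller order than the risk of the weak teacher. For the same procedure, under weaker assumptions, we prove a bound that implies theirs, has a fast rate in $N$, and has no imitation term. For well-specified models with a maximum likelihood teacher, a curvature condition yields the rate

$$\frac{\min\{d_{\mathrm w|\mathrm s},d_{\mathrm s}\}}{n}+\frac{d_{\mathrm s}d_{\mathrm w}}{nN}+\frac{d_{\mathrm w}^2}{n^2},$$

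and we prove a matching lower bound for the procedure. Here $d_{\mathrm s},d_{\mathrm w}$ are the feature dimensions and $d_{\mathrm w|\mathrm s}$ is a conditional version of the correlation dimension. The two versions agree for Gaussian features, but in general the unconditional one gives the wrong rate. We also identify a regime in which W2S is minimax optimal and outperforms every learner confined to one representation.

## 1 Introduction

Contextual decision problems often come with many recorded contexts and few recorded outcomes. Ji and Xu (2026) proposed to handle this imbalance by weak-to-strong training. A teacher built on weak features is fitted to the labeled data. A student built on strong features then minimizes, over the unlabeled contexts, the cost that its decisions would incur if outcomes followed the teacher's predictions.

One hopes that the student will ignore those errors of the teacher that its own features cannot express. For least-squares regression, Dong et al. (2025) proved that it does. For decisions, the main theorem of Ji and Xu does not yet capture this effect. It contains an *imitation error*, the distance from the teacher to the student's model class, which charges in full for the very errors that the student should ignore. It also has rate $N^{-1/2}$, so that their comparison with supervised training needs about $n^2$ unlabeled contexts. We therefore ask:

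> *How much of the teacher's error does a decision-aware student inherit, and how many unlabeled contexts does it need to discard the rest?*

### 1.1 Our contribution

1. **A stronger decision-risk bound.** Theorem 1 concerns the unchanged procedure of Ji and Xu. To first order, the student inherits only the conditional mean of the teacher's error given the strong features. The remaining error enters at second order or with a factor $1/N$. We allow constraints and nonsmooth costs, and we drop their boundedness assumption on an auxiliary least-squares fit. Proposition 1 shows that Theorem 1 implies their bound.

2. **The worst-case rate of the procedure.** Corollary 1 gives the rate displayed in the abstract and shows that all three terms are necessary. This reveals two differences from least squares. The student can inherit error $d_{\mathrm s}/n$ when the correlation dimension equals one. It can also suffer a bias $d_{\mathrm w}^2/n^2$ that no amount of unlabeled data removes.

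3. **Outperformance of all single-representation learners.** For Gaussian features sharing $m$ directions, Corollary 2 shows that W2S attains the minimax rate $m/n$ when $n\gtrsim d_{\mathrm s}+d_{\mathrm w}^2/m$ and $N\gtrsim d_{\mathrm s}d_{\mathrm w}/m+\log n$. Learners using only one representation have worst-case risk at least of order $d_{\mathrm s}/n$ or $d_{\mathrm w}/n$.

### 1.2 Relevant literature

**Contextual optimization.** Elmachtoub and Grigas (2022) and Qi, Grigas and Shen (2025) train predictors through the cost of the induced decisions. Hu, Kallus and Mao (2022) prove fast rates for supervised contextual linear optimization. Our model and algorithm are those of Ji and Xu (2026), the closest earlier work.

**Weak-to-strong generalization.** The phenomenon was documented by Burns et al. (2024). For ridgeless regression, Dong et al. (2025) obtain a student variance of order $(d_{\mathrm s\wedge\mathrm w}+d_{\mathrm s}(d_{\mathrm w}-d_{\mathrm s\wedge\mathrm w})/N)/n$. The correlation dimension $d_{\mathrm s\wedge\mathrm w}$ is a sum of squared canonical correlations, which also governs multi-view regression (Kakade and Foster 2007). These arguments use the closed form of least squares, whereas our student solves a nonconvex problem.

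Misfit inequalities express the student's gain through its disagreement with the teacher (Charikar, Pabbaraju and Shiragur 2024; Mulgund and Pabbaraju 2025; Xu et al. 2025). Other recent analyses treat random feature ridge regression (Wu et al. 2026) and the asymptotic efficiency of stochastic gradient descent under distillation (Xie, Schmidt and Duchi 2026).

**Sources of the main ideas.** The observation that pseudo-labels act through their conditional mean given the student's covariates is central to Xia and Wainwright (2024). Theorem 1(a) applies it to decisions. Their bound retains the error of supervised learning from $N$ labels, of order $d_{\mathrm s}/N$ for a linear class. In Theorem 1(b) that term is multiplied by the teacher's squared error.

We also use offset complexities (Liang, Rakhlin and Sridharan 2015) and the small-ball method (Mendelson 2015). Theorem 4 is a likelihood expansion of a familiar kind (Portnoy 1988; Spokoiny 2012), proved here in the form we need.

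**Organization.** Section 2 describes the model. Section 3 states and proves the main bound. Section 4 gives lower bounds, analyzes the teacher, and compares W2S with its competitors.

**Notation.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, $|\cdot|_1$ and $|\cdot|_\infty$ for the $\ell_1$ and $\ell_\infty$ norms, and $\|Z\|_{L^p}=(\mathbb E\|Z\|^p)^{1/p}$. The softmax map is $\sigma$, with Jacobian $J=\operatorname{diag}(\sigma)-\sigma\sigma^\top$. A vector is *centered* if its entries sum to zero, and a matrix is centered if its rows are. The operator $\mathbb E_x$ integrates over a fresh context with the data fixed, and $\widehat{\mathbb E}_n,\widehat{\mathbb E}_N$ average over the two samples. The constant $C$ may change between occurrences. Each result states what $C$, and the constant in $\lesssim$, may depend on.

## 2 The Setting

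### 2.1 Problem Setup

**Decisions.** A context $x$ is observed, an action $a\in\mathcal A$ is taken, and a cost $c(a,\xi)$ is paid. The outcome $\xi\in\{z_1,\dots,z_K\}$ has conditional law $P^*(x)$. For a probability vector $p$, put

$$\ell(a,p)=\sum_kp_k\,c(a,z_k),\qquad \tilde w(p)=\arg\min_{a\in\mathcal A}\ell(a,p).$$

The excess decision risk of a policy $\pi$ is

$$\mathcal E(\pi)=\mathbb E_x\big[\ell(\pi(x),P^*(x))-\ell(\tilde w(P^*(x)),P^*(x))\big].$$

We have $n$ i.i.d. labeled pairs $\tilde{\mathcal B}$ and an independent sample $\mathcal B$ of $N$ i.i.d. contexts from the same population.

**Features.** The strong and weak feature maps are $\phi_{\mathrm s}$ and $\phi_{\mathrm w}$. For $\bullet\in\{\mathrm s,\mathrm w\}$, let $\Sigma_\bullet=\mathbb E\phi_\bullet\phi_\bullet^\top$ have rank $d_\bullet$ and reduced spectral decomposition $V_\bullet\Lambda_\bullet V_\bullet^\top$. The whitened features are $\gamma_\bullet=\Lambda_\bullet^{-1/2}V_\bullet^\top\phi_\bullet$. With $M=\mathbb E\gamma_{\mathrm s}\gamma_{\mathrm w}^\top$, the correlation dimension is $d_{\mathrm s\wedge\mathrm w}=\|M\|^2$.

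**Definition 1 (conditional correlation dimension).** Let

$$\bar\gamma_{\mathrm w}=\mathbb E[\gamma_{\mathrm w}\mid\phi_{\mathrm s}],\qquad \Psi=\mathbb E\,\bar\gamma_{\mathrm w}\bar\gamma_{\mathrm w}^\top,\qquad d_{\mathrm w|\mathrm s}=\operatorname{tr}\Psi .$$

Matrices of this form appear in sliced inverse regression (Li 1991). Since $M^\top\gamma_{\mathrm s}$ is the linear projection of $\bar\gamma_{\mathrm w}$ on the strong features, we have $M^\top M\preceq\Psi\preceq I$. Hence $d_{\mathrm s\wedge\mathrm w}\le d_{\mathrm w|\mathrm s}\le d_{\mathrm w}$. The first inequality is an equality exactly when $\bar\gamma_{\mathrm w}$ is linear in $\phi_{\mathrm s}$, as it is for mean-zero jointly Gaussian features.

### 2.2 The W2S Framework

**Weak model.** The teacher is $Q(x)=\sigma(\widehat\Theta_{\mathrm w}^\top\phi_{\mathrm w}(x))$, where $\widehat\Theta_{\mathrm w}$ is any function of $\tilde{\mathcal B}$.

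**W2S model.** Let $\pi_\Theta(x)=\tilde w(\sigma(\Theta^\top\phi_{\mathrm s}(x)))$. The student is $\widehat\pi=\pi_{\widehat\Theta}$, for any measurable choice of

$$\widehat\Theta\in\arg\min_{\|\Theta\|\le B}\ \widehat{\mathbb E}_N\,\ell(\pi_\Theta(x),Q(x)).\tag{1}$$

Centering $\Theta$ and projecting its columns on the range of $\Sigma_{\mathrm s}$ preserves the policy almost surely and does not increase the norm. We may therefore restrict (1) to the set $\mathcal H_B$ of centered matrices with columns in that range and norm at most $B$. This is a ball of dimension at most $Kd_{\mathrm s}$.

## 3 Analysis of the W2S Framework

### 3.1 Blanket assumptions

**Assumption 1 (logits).** $P^*=\sigma(\eta^*)$ for a centered map $\eta^*$ with $\mathbb E\|\eta^*\|^2<\infty$.

**Assumption 2 (cost).** The set $\mathcal A\subseteq\mathbb R^d$ is nonempty, closed and convex. Each $c(\cdot,z_k)$ is continuous and $\mu$-strongly convex on $\mathcal A$, and $G$-Lipschitz on the range of $\tilde w$. We put $\kappa=G^2/\mu$.

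**Assumption 3 (subgaussian features).** There is $\nu\ge1$ such that $\|u^\top\gamma_\bullet\|_{L^p}\le\nu\sqrt p\,\|u\|$ for all $u$, all $p\ge2$ and $\bullet\in\{\mathrm s,\mathrm w\}$.

These follow from Assumptions 1, 2 and 4 of Ji and Xu, who also take $\mathcal A=\mathbb R^d$ and $L$-smooth costs. By Minkowski's inequality in $L^{p/2}$, Assumption 3 extends to matrices:

$$\|A^\top\gamma_\bullet\|_{L^p}\le\nu\sqrt p\,\|A\|.\tag{2}$$

**The two models.** Let $\rho_\bullet=\min_\Theta\mathbb E\|\Theta^\top\phi_\bullet-\eta^*\|^2$, with minimizer $\Theta^*_\bullet$. Let $\rho_{\mathrm s,B}$ be the minimum for the strong features over $\mathcal H_B$, attained at $\Theta^\circ$. It equals the minimum over all $\|\Theta\|\le B$, and it equals $\rho_{\mathrm s}$ if $\|\Theta^*_{\mathrm s}\|\le B$. Put

$$\rho=\rho_{\mathrm w}+\rho_{\mathrm s,B},\qquad \eta_{\mathrm w}=\Theta_{\mathrm w}^{*\top}\phi_{\mathrm w},\qquad \Delta=\Lambda_{\mathrm w}^{1/2}V_{\mathrm w}^\top(\widehat\Theta_{\mathrm w}-\Theta^*_{\mathrm w}).$$

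The teacher's logits are $\eta_{\mathrm w}+\Delta^\top\gamma_{\mathrm w}$, so $\|\Delta\|^2$ is its mean squared estimation error.

The next assumption is used only where it is named.

**Assumption 4 (curvature).** For some $\alpha\in(0,1]$ and all $\Theta\in\mathcal H_B$,

$$\mathbb E\|\pi_\Theta-\pi_{\Theta^\circ}\|^2\ge\alpha\,(G/\mu)^2\,\mathbb E\|(\Theta-\Theta^\circ)^\top\phi_{\mathrm s}\|^2 .$$

It holds if $\|\tilde w(p)-\tilde w(q)\|\ge a_0|p-q|_1$ for some $a_0>0$ and all $p,q$. Ji and Xu assume an inequality of this kind for their outperformance result. Under their cost assumption, it is automatic when $K=2$, unless $\tilde w$ is constant. Both claims are proved in Appendix A.5.

### 3.2 W2S decision-risk upper bound

Define

$$\mathcal L_N=\log\big(e+NB\sqrt{\operatorname{tr}\Sigma_{\mathrm s}}\big),\qquad \varepsilon_N=\min\Big\{\frac{Kd_{\mathrm s}\mathcal L_N}{N},\ B\sqrt{\frac{K\operatorname{tr}\Sigma_{\mathrm s}}{N}}\Big\}.$$

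**Theorem 1.** *Let Assumptions 1–3 hold, and fix any teacher.*

*(a) There is $C=C(\nu)$ such that, for every $N\ge1$,*

$$\mathbb E_{\mathcal B}\,\mathcal E(\widehat\pi)\le C\kappa\Big(\min\big\{1,\ \|\Psi^{1/2}\Delta\|^2+\|\Delta\|^4\big\}+\rho+\varepsilon_N\Big).\tag{3}$$

*(b) If Assumption 4 also holds, there is $C=C(\nu,\alpha)$ such that, for $N\ge CKd_{\mathrm s}$,*

$$\mathbb E_{\mathcal B}\,\mathcal E(\widehat\pi)\le C\kappa\Big(\|\Psi^{1/2}\Delta\|^2+\frac{Kd_{\mathrm s}}{N}\|\Delta\|^2+\|\Delta\|^4+\rho+e^{-N/C}\Big).\tag{4}$$

The teacher's error enters (4) in three ways.

1. **Inherited error.** The term $\|\Psi^{1/2}\Delta\|^2$ is the part that can be predicted from the strong features. Its mean is at most $d_{\mathrm w|\mathrm s}\lambda_{\max}(\mathbb E\Delta\Delta^\top)$, which involves the error in one direction and not the total error.
2. **Averaged error.** The rest acts as noise and is damped by the factor $Kd_{\mathrm s}/N$.
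3. **Second-order bias.** Mean-zero noise in the logits does not have mean zero after the softmax. This produces $\|\Delta\|^4$.

We now compare with Theorem 1 of Ji and Xu. Their imitation error is $\rho_{\mathrm s\to\mathrm w}=\min_{\|\Theta\|\le B}\mathbb E_x\|\Theta^\top\phi_{\mathrm s}-\widehat\Theta_{\mathrm w}^\top\phi_{\mathrm w}\|^2$. After discarding nonnegative terms, their right-hand side is at least $(LK/\mu)\,\kappa\,S_{\rm JX}$, where

$$S_{\rm JX}=\mathbb E\rho_{\mathrm s\to\mathrm w}+d_{\mathrm s\wedge\mathrm w}\lambda_{\max}(\Lambda_{\mathrm w})\,\mathbb E\|\widehat\Theta_{\mathrm w}-\Theta^*_{\mathrm w}\|^2+\rho_{\mathrm w}+\rho_{\mathrm s}+B\sqrt{\operatorname{tr}\Sigma_{\mathrm s}/N}.$$

**Proposition 1.** *Under Assumptions 1–3, the expectation of the right-hand side of (3) is at most $C(\nu)\sqrt K\,\kappa S_{\rm JX}$. Moreover, the teacher's own policy satisfies $\mathbb E\,\mathcal E(\tilde w\circ Q)\le C\kappa S_{\rm JX}$ with $C$ absolute.*

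The proof is in Appendix A.4. Thus (3) implies the earlier bound on every instance and gains a factor $\sqrt K L/\mu$, up to a constant depending on $\nu$. The earlier bound, in turn, cannot show that the student improves on its teacher by more than a constant factor.

**Remark 1 (part (b) needs curvature).** Let $K=4$, $B=2$, $\mathcal A=\mathbb R$, $\eta^*=0$, $\Delta=0$, and $c(a,z_k)=(a-v_k)^2$ with $v=(1,1,-1,-1)$. Let $\phi_{\mathrm s}=(\phi_1,\phi_2)$ consist of independent random signs, except that $\phi_2$ is replaced by $0$ with probability $1/N$, where $N\ge2$. The logits $(\phi_1,-\phi_1,\phi_2,-\phi_2)$ give the optimal action exactly when $\phi_2\ne0$. They solve (1) with probability at least $1/4$, and their excess risk is of order $1/N$. An additive term of this order is therefore unavoidable in (3).

### 3.3 Proof of Theorem 1

We use three lemmas, proved in Appendix A.

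**Lemma 1.** *For $a\in\mathcal A$, probability vectors $p,q$, and $\eta,v\in\mathbb R^K$:*

1. $\frac\mu2\|a-\tilde w(p)\|^2\le\ell(a,p)-\ell(\tilde w(p),p)$.
2. $\|\tilde w(p)-\tilde w(q)\|\le\frac G\mu|p-q|_1$ *and* $\ell(\tilde w(q),p)-\ell(\tilde w(p),p)\le\frac\kappa2|p-q|_1^2$.
3. $|J(\eta)v|_1\le\|v\|$, $\ |\sigma(\eta+v)-\sigma(\eta)|_1\le\|v\|$, *and* $|\sigma(\eta+v)-\sigma(\eta)-J(\eta)v|_1\le\|v\|^2$.
4. $K^{-1}e^{-2\|\eta\|}\|v\|^2\le v^\top J(\eta)v\le\|v\|^2$ *if $v$ is centered.*

**Lemma 2.** *Let $\omega_1,\dots,\omega_N$ be i.i.d., with empirical average $\widehat{\mathbb E}$. Let $X_\theta(\omega)$ be integrable, and continuous in $\theta$ on a bounded subset of a Euclidean space. Suppose that a positive semidefinite matrix $S$, which may depend on the sample, satisfies*

$$\sum_j\big(X_\theta(\omega_j)-X_{\theta'}(\omega_j)\big)^2\le\langle\theta-\theta',S(\theta-\theta')\rangle\quad\text{for all }\theta,\theta'.$$

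*Then, for $\lambda>0$,*

$$\mathbb E\sup_\theta(\widehat{\mathbb E}-\mathbb E)X_\theta\le\frac{3\sqrt{\mathbb E\operatorname{tr}S}}{N}\sup_\theta\|\theta\|,\qquad \mathbb E\sup_\theta\big\{(\widehat{\mathbb E}-\mathbb E)X_\theta-\lambda\|\theta\|^2\big\}\le\frac{2\,\mathbb E\operatorname{tr}S}{\lambda N^2}.$$

**Lemma 3.** *Let $\gamma\in\mathbb R^k$ be $\gamma_{\mathrm s}$ or $\gamma_{\mathrm w}$, and let $V$ range over a subset of the unit ball of $\mathbb R^{k\times K}$. Suppose that functions $F_V(x)$ satisfy*

$$0\le F_V\le\|V^\top\gamma\|,\qquad |F_V-F_{V'}|\le\|(V-V')^\top\gamma\|,\qquad \mathbb EF_V^2\ge a>0.$$

*Put $b=a^2/(192\nu^4)$. If $N\ge9Kk/b^2$, then $\inf_V\widehat{\mathbb E}_N\min\{F_V,1\}\ge b$ with probability at least $1-e^{-2b^2N}$.*

Write $\eta^\circ=\Theta^{\circ\top}\phi_{\mathrm s}$, $P^\circ=\sigma(\eta^\circ)$ and $J^\circ=J(\eta^\circ)$. Parametrize $\mathcal H_B$ by $U=\Lambda_{\mathrm s}^{1/2}V_{\mathrm s}^\top(\Theta-\Theta^\circ)$, so that the student's logits are $\eta^\circ+U^\top\gamma_{\mathrm s}$. In this proof $\pi_U$ denotes the corresponding policy and $\widehat U$ the fitted value. Define

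$$F_U=\frac\mu G\|\pi_U-\pi_0\|,\qquad h_U=\frac1\kappa\big(c(\pi_0,z_k)-c(\pi_U,z_k)\big)_{k\le K},\qquad f_U=\langle Q,h_U\rangle .$$

Optimality in (1) gives $\widehat{\mathbb E}_Nf_{\widehat U}\ge0$. Lemma 1 gives $\mathcal E(\pi_U)\le2\kappa$ and

$$|f_U|\le|h_U|_\infty\le F_U\le2,\qquad \max\big\{|F_U-F_{U'}|,\ |h_U-h_{U'}|_\infty\big\}\le\|(U-U')^\top\gamma_{\mathrm s}\|.\tag{5}$$

**Step 1: the error that reaches the student.** Compare $Q$ with $\sigma(\eta^\circ+\Delta^\top\gamma_{\mathrm w})$, and expand the latter at $\eta^\circ$. By Lemma 1(3), the total remainder $\zeta$ satisfies $|\zeta|_1\le\|\eta_{\mathrm w}-\eta^\circ\|+\|\Delta^\top\gamma_{\mathrm w}\|^2$. With (2), this gives

$$Q=P^\circ+J^\circ\Delta^\top\gamma_{\mathrm w}+\zeta,\qquad \mathbb E_x|\zeta|_1^2\le4\rho+32\nu^4\|\Delta\|^4.\tag{6}$$

Define the centered matrix $T_U=\mathbb E_x[\gamma_{\mathrm w}(J^\circ h_U)^\top]$. For every $A\in\mathbb R^{d_{\mathrm w}\times K}$,

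$$\langle A,T_U\rangle=\mathbb E_x\langle J^\circ A^\top\gamma_{\mathrm w},h_U\rangle .$$

Both $J^\circ$ and $h_U$ are functions of $\phi_{\mathrm s}$, so we may replace $\gamma_{\mathrm w}$ here by $\bar\gamma_{\mathrm w}$. Lemma 1(3), (5) and Cauchy–Schwarz now give

$$|\langle A,T_U\rangle|\le\|\Psi^{1/2}A\|\,(\mathbb E_xF_U^2)^{1/2},\qquad \|T_U-T_{U'}\|\le\|U-U'\|.\tag{7}$$

Consequently, for $\lambda>0$,

$$0\le I_\lambda(A):=\sup_U\big\{\langle A,T_U\rangle-\lambda\,\mathbb E_xF_U^2\big\}\le\frac{\|\Psi^{1/2}A\|^2}{4\lambda}.\tag{8}$$

We prove both parts of the theorem in terms of $I_\lambda(\Delta)$, a form that Section 4 will use.

**Step 2: part (a).** Take $\lambda=1/24$, and let

$$Z_U=(\widehat{\mathbb E}_N-\mathbb E_x)f_U-\lambda\,\mathbb E_xF_U^2,\qquad Z=\sup_UZ_U.$$

We have $\mathcal E(\pi_U)-\mathcal E(\pi_0)=-\kappa\,\mathbb E_x\langle P^*,h_U\rangle$. Using $\widehat{\mathbb E}_Nf_{\widehat U}\ge0$ and (6),

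$$\begin{aligned}\frac{\mathcal E(\widehat\pi)-\mathcal E(\pi_0)}\kappa&\le\langle\Delta,T_{\widehat U}\rangle+\mathbb E_x\langle\zeta+P^\circ-P^*,h_{\widehat U}\rangle+(\widehat{\mathbb E}_N-\mathbb E_x)f_{\widehat U}\\&\le I_\lambda(\Delta)+6\,\mathbb E_x|\zeta+P^\circ-P^*|_1^2+Z+\tfrac18\mathbb E_xF_{\widehat U}^2 .\end{aligned}$$

Lemma 1(1), applied at $P^*$, gives $\mathbb E_xF_{\widehat U}^2\le4(\mathcal E(\widehat\pi)+\mathcal E(\pi_0))/\kappa$. Also $\mathbb E|P^\circ-P^*|_1^2\le\rho$ and $\mathcal E(\pi_0)\le\kappa\rho/2$. Rearranging yields

$$\mathcal E(\widehat\pi)\le C\kappa\big(I_\lambda(\Delta)+\|\Delta\|^4+\rho+Z\big).$$

It remains to bound $\mathbb EZ$. Since $e^t\le1+t+t^2$ for $|t|\le1$,

$$\mathbb E_xe^{\lambda(f_U-\mathbb E_xf_U)}\le e^{\lambda^2\mathbb E_xF_U^2},\qquad\text{so}\qquad \mathbb E_{\mathcal B}\,e^{\lambda NZ_U}\le1.$$

Take a $\delta$-net of $\mathcal H_B$ with at most $(1+2B/\delta)^{Kd_{\mathrm s}}$ points. By Jensen's inequality, the expected maximum of $Z_U$ over the net is at most $Kd_{\mathrm s}\log(1+2B/\delta)/(\lambda N)$. By (5), moving $\Theta$ by $\delta$ changes $Z_U$ by at most $\delta(\widehat{\mathbb E}_N\|\phi_{\mathrm s}\|+2\mathbb E\|\phi_{\mathrm s}\|)$. The choice $\delta=1/(N\sqrt{\operatorname{tr}\Sigma_{\mathrm s}})$ gives $\mathbb EZ\le CKd_{\mathrm s}\mathcal L_N/N$.

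Alternatively, drop the negative term in $Z_U$ and apply the first bound of Lemma 2 in the parameter $\Theta$. Here $\operatorname{tr}S=K\sum_j\|\phi_{\mathrm s}(x_j)\|^2$, so $\mathbb EZ\le3B\sqrt{K\operatorname{tr}\Sigma_{\mathrm s}/N}$. Hence

$$\mathbb E_{\mathcal B}\,\mathcal E(\widehat\pi)\le C\kappa\big(I_\lambda(\Delta)+\|\Delta\|^4+\rho+\varepsilon_N\big).\tag{9}$$

Together with (8) and $\mathcal E(\widehat\pi)\le2\kappa$, this proves (3).

**Step 3: empirical curvature.** Now let Assumption 4 hold. With (5), it gives

$$\alpha\|U\|^2\le\mathbb E_xF_U^2\le\min\{4,\|U\|^2\}.$$

In particular $\|U\|\le r_0:=2/\sqrt\alpha$. Let $r_i=2^{-i}r_0$. On each shell $r_{i+1}\le\|U\|\le r_i$ with $0\le i<N$, apply Lemma 3 to the functions $F_U/r_i$, indexed by $U/r_i$, with $a=\alpha/4$. By Jensen's inequality and a union bound, with probability at least $1-Ne^{-2b^2N}$,

$$\widehat{\mathbb E}_NF_U^2\ge b^2\|U\|^2\quad\text{whenever }\|U\|\ge r_N.\tag{10}$$

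**Step 4: part (b).** Lemma 1(1), applied at $P^\circ$, says that $\frac12F_U^2\le-\langle P^\circ,h_U\rangle$ at every context. Average this over $\mathcal B$ and use $\widehat{\mathbb E}_Nf_{\widehat U}\ge0$. With $X_U=\langle J^\circ\Delta^\top\gamma_{\mathrm w},h_U\rangle$, (6) gives

$$\tfrac12\widehat{\mathbb E}_NF_{\widehat U}^2\le\widehat{\mathbb E}_N\langle Q-P^\circ,h_{\widehat U}\rangle\le\widehat{\mathbb E}_NX_{\widehat U}+\widehat{\mathbb E}_N|\zeta|_1^2+\tfrac14\widehat{\mathbb E}_NF_{\widehat U}^2 .$$

Take $\lambda=b^2/12$ and put

$$Z'=\sup_U\big\{(\widehat{\mathbb E}_N-\mathbb E_x)X_U-\lambda\|U\|^2\big\}\ge0 .$$

Since $\mathbb E_xX_U=\langle\Delta,T_U\rangle$, we have $\widehat{\mathbb E}_NX_U\le I_\lambda(\Delta)+Z'+2\lambda\|U\|^2$. On the event (10), therefore, either $\|\widehat U\|<r_N$ or

$$\lambda\|\widehat U\|^2\le I_\lambda(\Delta)+Z'+\widehat{\mathbb E}_N|\zeta|_1^2 .$$

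By (5), $|X_U-X_{U'}|\le\|\Delta^\top\gamma_{\mathrm w}\|\,\|(U-U')^\top\gamma_{\mathrm s}\|$. The second bound of Lemma 2 thus applies with

$$\mathbb E\operatorname{tr}S=KN\,\mathbb E_x\big[\|\Delta^\top\gamma_{\mathrm w}\|^2\|\gamma_{\mathrm s}\|^2\big]\le16\nu^4KNd_{\mathrm s}\|\Delta\|^2 .$$

It gives $\mathbb EZ'\le CKd_{\mathrm s}\|\Delta\|^2/N$. The case $\|\widehat U\|<r_N$ and the failure of (10) together contribute at most $r_0^2(4^{-N}+Ne^{-2b^2N})\le Ce^{-N/C}$ to $\mathbb E\|\widehat U\|^2$. Finally, Lemma 1(2)–(3) gives $\mathcal E(\widehat\pi)\le\kappa(\|\widehat U\|^2+\rho)$. Hence

$$\mathbb E_{\mathcal B}\,\mathcal E(\widehat\pi)\le C\kappa\Big(I_\lambda(\Delta)+\frac{Kd_{\mathrm s}}N\|\Delta\|^2+\|\Delta\|^4+\rho+e^{-N/C}\Big),\tag{11}$$

and (4) follows from (8). ∎

## 4 Benchmark Bounds and W2S Performance

### 4.1 Lower bounds

The lower bounds use the *binary quadratic problem*: $\xi\in\{0,1\}$, $c(a,\xi)=(a-\xi)^2$, $\mathcal A=\mathbb R$ and $B=2$. Here $\kappa=2$, and $\mathcal E(\pi)$ is the squared $L^2$ distance from $\pi$ to $\Pr(\xi=1\mid x)$. All constants in this subsection are absolute.

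The first result shows that a single instance attains all three teacher terms of (4), for every sufficiently accurate teacher.

**Theorem 2.** *Let $d_{\mathrm s}\ge3$ and $1\le m\le\min\{d_{\mathrm s}-1,d_{\mathrm w}\}$ be integers. There is an instance of the binary quadratic problem satisfying Assumptions 1–4 with absolute $\nu,\alpha$, and with*

$$\rho=0,\qquad \mathbb E\|\eta^*\|^2\le1,\qquad d_{\mathrm s\wedge\mathrm w}=1,\qquad d_{\mathrm w|\mathrm s}=m,$$

*on which the following holds. For every $N\ge d_{\mathrm s}$ and every teacher with $\Delta$ centered and $\|\Delta\|\le1/C$,*

$$\mathbb E_{\mathcal B}\,\mathcal E(\widehat\pi)\gtrsim\|\Psi^{1/2}\Delta\|^2+\frac{d_{\mathrm s}}N\|\Delta\|^2+\|\Delta\|^4 .$$

For a comparison with arbitrary learners, let $1\le m\le\min\{d_{\mathrm s},d_{\mathrm w}\}$. Define a family $\mathcal G_m$ of binary quadratic instances as follows.

- The context is $x\sim\mathcal N(0,I_{d_{\mathrm s}+d_{\mathrm w}})$.
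- The features are $\phi_\bullet=O_\bullet^\top x$, where $O_\bullet$ has $d_\bullet$ orthonormal columns. The two column spaces share $m$ dimensions and are otherwise orthogonal.
- The log-odds of $\xi=1$ are $\theta^\top x$, with $\theta$ in the shared space and $\|\theta\|\le1$.

Every such instance has $\rho=0$ and $d_{\mathrm w|\mathrm s}=d_{\mathrm s\wedge\mathrm w}=m$, and satisfies Assumptions 1–4 with absolute constants.

**Theorem 3.** *Let $n\ge\max\{d_{\mathrm s},d_{\mathrm w}\}$, and let $N$ be arbitrary. Every learner has worst-case expected excess risk $\gtrsim m/n$ over $\mathcal G_m$. If it accesses contexts only through $\phi_\bullet$, both in training and in acting, the bound becomes $\gtrsim d_\bullet/n$.*

The proofs are in Appendices B.1 and B.2. The second is a standard application of Assouad's lemma.

### 4.2 Weak-model upper bound

Theorem 1 depends on the directions of the teacher's error, so a bound on its total size is not enough. Suppose, as Ji and Xu do for their teacher, that $\rho_{\mathrm w}=0$. The *MLE teacher* maximizes the likelihood of $\tilde{\mathcal B}$ over centered matrices with columns in the range of $\Sigma_{\mathrm w}$. It is defined arbitrarily when there is no unique maximizer.

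Let $\mathbb V$ be the space of centered $d_{\mathrm w}\times K$ matrices, and let $e_\xi$ be the indicator vector of the outcome. Define the information operator on $\mathbb V$ and the linearized error by

$$HA=\mathbb E[\gamma_{\mathrm w}\gamma_{\mathrm w}^\top AJ(\eta^*)],\qquad Y=H^{-1}\big[\gamma_{\mathrm w}(e_\xi-P^*)^\top\big],\qquad \Delta_0=\widehat{\mathbb E}_nY.$$

Then $\Delta_0$ has mean zero and covariance $H^{-1}/n$.

**Theorem 4.** *Let Assumptions 1 and 3 hold, with $\rho_{\mathrm w}=0$ and $\mathbb E\|\eta^*\|^2\le\beta^2$. There is $C=C(K,\nu,\beta)$ such that $I/C\preceq H\preceq I$. Moreover, for $n\ge Cd_{\mathrm w}$ there is an event $\Omega$, determined by $\tilde{\mathcal B}$, on which the maximizer exists and is unique, and*

$$\Pr(\Omega^c)+\mathbb E\|\Delta_0\|^4+\mathbb E\big[\mathbf 1_\Omega\big(\|\Delta\|^4+\|\Delta-\Delta_0\|^2\big)\big]\le C\,d_{\mathrm w}^2/n^2 .$$

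The proof is in Appendix B.3.

The conclusion also holds for the norm-constrained MLE of Ji and Xu when $\Theta^*_{\mathrm w}$ is interior to the constraint. That estimator agrees with ours whenever $\|\Delta\|\le r$, where $r$ is $\lambda_{\min}(\Lambda_{\mathrm w})^{1/2}$ times the distance from $\Theta^*_{\mathrm w}$ to the boundary. By Markov's inequality, adding this condition to $\Omega$ only makes $C$ depend on $r$.

### 4.3 When does W2S outperform?

**Corollary 1 (the rate of W2S).** *Let Assumption 2 and the hypotheses of Theorem 4 hold, with the MLE teacher and $n\ge Cd_{\mathrm w}$.*

*(a) With constants depending on $K,\nu,\beta$,*

$$\mathbb E\,\mathcal E(\widehat\pi)\lesssim\kappa\Big(\frac{\min\{d_{\mathrm w|\mathrm s},\,d_{\mathrm s}\mathcal L_n\}}n+\frac{d_{\mathrm w}^2}{n^2}+\rho_{\mathrm s,B}+\varepsilon_N\Big).$$

*(b) Under Assumption 4 and for $N\ge Cd_{\mathrm s}$, with constants depending also on $\alpha$,*

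$$\mathbb E\,\mathcal E(\widehat\pi)\lesssim\kappa\Big(\frac{\min\{d_{\mathrm w|\mathrm s},d_{\mathrm s}\}}n+\frac{d_{\mathrm s}d_{\mathrm w}}{nN}+\frac{d_{\mathrm w}^2}{n^2}+\rho_{\mathrm s,B}+e^{-N/C}\Big).$$

*(c) On the instance of Theorem 2, for $N\ge C(d_{\mathrm s}+\log n)$ and with absolute constants,*

$$\mathbb E\,\mathcal E(\widehat\pi)\asymp\frac mn+\frac{d_{\mathrm s}d_{\mathrm w}}{nN}+\frac{d_{\mathrm w}^2}{n^2}.$$

The proof is in Appendix B.4. Part (c) shows that the three leading terms in (b) cannot be improved, and it exhibits both differences from least squares.

- With $m=d_{\mathrm w}=d_{\mathrm s}-1$, the risk is at least of order $d_{\mathrm s}/n$, although $d_{\mathrm s\wedge\mathrm w}=1$. A small correlation dimension alone does not protect a decision-aware student.
- With $m=1$ and $d_{\mathrm w}\gg\sqrt n$, the bias $d_{\mathrm w}^2/n^2$ exceeds the inherited error, however large $N$ is.

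**Corollary 2 (outperformance).** *Suppose that*

$$n\ge C\big(d_{\mathrm s}+d_{\mathrm w}^2/m\big),\qquad N\ge C\big(d_{\mathrm s}d_{\mathrm w}/m+\log n\big),$$

*with $C$ absolute. Then W2S with the MLE teacher has $\mathbb E\,\mathcal E(\widehat\pi)\lesssim m/n$ on every instance of $\mathcal G_m$, which is minimax optimal. The worst-case risk of any learner confined to $\phi_\bullet$ is larger by a factor $\gtrsim d_\bullet/m$.*

*Proof.* Since $m\le d_{\mathrm w}$, the conditions of Corollary 1(b) and Theorem 3 hold. Each term in Corollary 1(b) is $O(m/n)$, and Theorem 3 gives the other claims. ∎

For example, take $m=1$, $d_{\mathrm s}=d_{\mathrm w}\asymp\sqrt n$ and $N\asymp n$, with suitable constants. Then W2S has risk $O(1/n)$, while every single-representation learner has worst-case risk $\gtrsim n^{-1/2}$. The earlier upper bound is at least of order $S_{\rm JX}\gtrsim n^{-1/4}$.

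## 5 Concluding Remarks

A decision-aware student does not need to imitate its teacher well. It inherits the errors that can be predicted from its own features, averages out the others, and pays a second-order price for the nonlinearity of the softmax.

Our matching bounds require curvature and a well-specified teacher, and they treat $K$ as fixed. We have not determined the best dependence on $K$, or whether the logarithm in $\varepsilon_N$ is needed. Like the earlier theorem, our results concern global minimizers of (1).

## Appendix A. Omitted Proofs in Section 3

### A.1 Proof of Lemma 1

Part 1 is the quadratic growth of a strongly convex function at its constrained minimizer.

For part 2 we follow the stability argument in Ji and Xu's Lemma 2. Let $t=\|\tilde w(p)-\tilde w(q)\|$ and $D_p=\ell(\tilde w(q),p)-\ell(\tilde w(p),p)$, and define $D_q$ symmetrically. Both are at least $\mu t^2/2$, and

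$$D_p+D_q=\sum_k(p_k-q_k)\big(c(\tilde w(q),z_k)-c(\tilde w(p),z_k)\big)\le G|p-q|_1t .$$

Hence $t\le G|p-q|_1/\mu$, and $D_p\le G|p-q|_1t-\mu t^2/2\le\kappa|p-q|_1^2/2$.

For parts 3 and 4, put $p=\sigma(\eta)$, $\bar v=\langle p,v\rangle$ and

$$s^2=v^\top J(\eta)v=\sum_kp_k(v_k-\bar v)^2\le\|v\|^2.$$

The first and second derivatives of $\sigma$ in direction $v$ have entries $p_k(v_k-\bar v)$ and $p_k((v_k-\bar v)^2-s^2)$. Their $\ell_1$ norms are at most $s$ and $2s^2$, so Taylor's formula gives part 3. For centered $v$, we have $\sum_k(v_k-\bar v)^2\ge\|v\|^2$. Since $\min_kp_k\ge e^{-2\|\eta\|}/K$, part 4 follows. ∎

### A.2 Proof of Lemma 2

By continuity and monotone convergence, it suffices to treat finite index sets. Let $\epsilon_j$ be random signs, let $g_j$ be standard normal variables, and let $g$ be a standard normal vector, all independent of each other and of the sample. Put $t=2/\mathbb E|g_1|=\sqrt{2\pi}$. For $\lambda\ge0$,

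$$\begin{aligned}\mathbb E\sup_\theta\big\{(\widehat{\mathbb E}-\mathbb E)X_\theta-\lambda\|\theta\|^2\big\}&\le\mathbb E\sup_\theta\Big\{\frac2N\sum_j\epsilon_jX_\theta(\omega_j)-\lambda\|\theta\|^2\Big\}\\&\le\mathbb E\sup_\theta\Big\{\frac tN\sum_jg_jX_\theta(\omega_j)-\lambda\|\theta\|^2\Big\}\\&\le\mathbb E\sup_\theta\Big\{\frac tN\langle S^{1/2}g,\theta\rangle-\lambda\|\theta\|^2\Big\}.\end{aligned}$$

The first step is symmetrization, with the penalty divided equally between the sample and its independent copy. The second is Jensen's inequality in the variables $|g_j|$. The third is Fact 1, applied conditionally on the sample.

The last supremum is at most $t\|S^{1/2}g\|\sup\|\theta\|/N$ for $\lambda=0$, and at most $t^2\|S^{1/2}g\|^2/(4\lambda N^2)$ for $\lambda>0$. Taking expectations proves both claims. ∎

### A.3 Proof of Lemma 3

For $R\ge1$ and $F\ge0$, we have $F^2\le R^2\min\{F,1\}+F^4/R^2$. By (2), $\mathbb EF_V^4\le16\nu^4$. The choice $R^2=32\nu^4/a$ gives $\mathbb E\min\{F_V,1\}\ge3b$.

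Lemma 2, applied to $-\min\{F_V,1\}$, shows that $\sup_V(\mathbb E-\widehat{\mathbb E}_N)\min\{F_V,1\}$ has mean at most $3\sqrt{Kk/N}\le b$. One observation changes this supremum by at most $1/N$. By McDiarmid's inequality, it exceeds $2b$ with probability at most $e^{-2b^2N}$. ∎

### A.4 Proof of Proposition 1

Let $\Pi$ be the coordinatewise $L^2$ projection on the linear span of the strong features, and let $e=\Delta^\top\gamma_{\mathrm w}$. Then

$$\|\Pi e\|_{L^2}^2=\|M\Delta\|^2\le d_{\mathrm s\wedge\mathrm w}\lambda_{\max}(\Lambda_{\mathrm w})\|\widehat\Theta_{\mathrm w}-\Theta^*_{\mathrm w}\|^2 .$$

Writing $e=\widehat\Theta_{\mathrm w}^\top\phi_{\mathrm w}-\eta^*+(\eta^*-\eta_{\mathrm w})$ gives

$$\|e-\Pi e\|_{L^2}^2\le3(\rho_{\mathrm s\to\mathrm w}+\rho_{\mathrm s}+\rho_{\mathrm w}).$$

Thus $\mathbb E\|\Delta\|^2\le3S_{\rm JX}$. The triangle inequality gives $\rho_{\mathrm s,B}\le3(\rho_{\mathrm s\to\mathrm w}+\|\Delta\|^2+\rho_{\mathrm w})$, so $\rho\lesssim S_{\rm JX}$.

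The minimum in (3) is at most $2\|\Delta\|^2$, and $\varepsilon_N\le\sqrt K S_{\rm JX}$. This proves the first claim. The second follows from Lemma 1, which gives $\mathcal E(\tilde w\circ Q)\le\kappa(\|\Delta\|^2+\rho_{\mathrm w})$. ∎

### A.5 Sufficient conditions for curvature

**Lemma 4.** *Let $\gamma$ be $\gamma_{\mathrm s}$ or $\gamma_{\mathrm w}$. Let $A,A',U$ be centered, with $\|A\|,\|A'\|\le\beta$. With constants depending on $K,\nu,\beta$,*

$$\mathbb E\big[(U^\top\gamma)^\top J(A^\top\gamma)\,U^\top\gamma\big]\gtrsim\|U\|^2,\qquad \mathbb E\|\sigma(A^\top\gamma)-\sigma(A'^\top\gamma)\|^2\gtrsim\|A-A'\|^2 .$$

*Proof.* Let $R=12\nu^2\beta$, and let $D$ be the event that both logit vectors have norm at most $R$. Then $\Pr(D^c)\le2\beta^2/R^2$. By Cauchy–Schwarz and (2), $\mathbb E[\mathbf 1_D\|U^\top\gamma\|^2]\ge\|U\|^2/2$. Lemma 1(4) gives the first claim.

For the second, take $U=A-A'$ and integrate Lemma 1(4) along the segment between the two logit vectors. On $D$, this gives $\|\sigma(A^\top\gamma)-\sigma(A'^\top\gamma)\|\ge K^{-1}e^{-2R}\|U^\top\gamma\|$. ∎

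If $\|\tilde w(p)-\tilde w(q)\|\ge a_0|p-q|_1$, Lemma 4 yields Assumption 4. The resulting $\alpha$ depends only on $a_0\mu/G$, $K$, $\nu$ and $B^2\lambda_{\max}(\Sigma_{\mathrm s})$.

Now let $K=2$, $\mathcal A=\mathbb R^d$, and let the costs be $L$-smooth with minimizers $a_1\ne a_2$. Put $a=\tilde w(p)$ and $g_k=\nabla c(a,z_k)$. Since $p_1g_1+p_2g_2=0$,

$$\|g_1-g_2\|=\|g_1\|+\|g_2\|\ge\mu\|a_1-a_2\|.$$

Moreover, $\nabla_a\ell(a,q)=(q_1-p_1)(g_1-g_2)$ has norm at most $L\|a-\tilde w(q)\|$. So $a_0=\mu\|a_1-a_2\|/(2L)$ is admissible. If $a_1=a_2$, then $\tilde w$ is constant.

## Appendix B. Omitted Proofs in Section 4

### B.1 Proof of Theorem 2

**Step 1: the instance.** The context consists of independent uniform signs $s,t,u$, $y\in\{\pm1\}^{d_{\mathrm s}-2}$ and $v\in\{\pm1\}^{d_{\mathrm w}-m}$. Put $\chi=\mathbf 1\{t=1\}$. The log-odds of $\xi=1$ are $s\chi$, and

$$\phi_{\mathrm s}=\big(\sqrt2s\chi,\ \sqrt2s\chi u,\ y\big),\qquad \phi_{\mathrm w}=\big(\sqrt2s\chi,\ ty_1,\dots,ty_{m-1},\ \sqrt2\,\mathbf 1\{u=1\}v\big).$$

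Both vectors have identity second-moment matrices, so we take $\gamma_\bullet=\phi_\bullet$. Their only nonzero cross-correlation is between the first coordinates, so $d_{\mathrm s\wedge\mathrm w}=1$. The first $m$ coordinates of $\phi_{\mathrm w}$ are functions of $\phi_{\mathrm s}$, and the others have conditional mean zero. Hence $\Psi=\operatorname{diag}(I_m,0)$.

Given $(t,u)$, any linear combination of all the features is a weighted sum of independent signs. Its conditional variance is at most four times its variance. The features are therefore jointly subgaussian with an absolute constant. Both models contain the true log-odds, so $\rho=0$, and $\mathbb E\|\eta^*\|^2=1/4$. Assumption 4 follows from Appendix A.5.

Let $\varsigma$ be the logistic function, and identify distributions with the probability of $\xi=1$. The student's policies are $\varsigma(\theta^\top\phi_{\mathrm s})$ with $\|\theta\|\le2\sqrt2$. The true parameter is $\theta^*=(1/\sqrt2,0,\dots,0)$.

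Write $Q=\varsigma(s\chi+e)$, where $e=\delta^\top\phi_{\mathrm w}$ and $\delta=(\delta_0,\delta',\delta'')$ follows the three blocks of $\phi_{\mathrm w}$. Put $\tau=\|\delta\|$ and $\tau_0=\|(\delta_0,\delta')\|$. Then $\tau^2=2\|\Delta\|^2$ and $\tau_0^2=2\|\Psi^{1/2}\Delta\|^2$.

Up to an additive constant, the objective (1) is $\widehat{\mathbb E}_N(\varsigma(\theta^\top\phi_{\mathrm s})-Q)^2$. Its gradient at $\theta^*$ is $-2\widehat{\mathbb E}_NW$, where

$$W=\varsigma'(s\chi)(Q-P^*)\phi_{\mathrm s}.$$

**Step 2: the mean of $W$.** Let $w_1=\varsigma'(1)^2$ and $w_0=\varsigma'(0)^2$, which are distinct. We first use $Q-P^*=\varsigma'(s\chi)e+O(e^2)$. The linear part of $\mathbb EW$ has first coordinate $w_1\delta_0$. Its coordinate along $y_i$, for $i<m$, is $(w_1-w_0)\delta'_i/2$. By Bessel's inequality and (2), the remainder has norm $O(\tau^2)$. For an absolute $C_1$, therefore,

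$$\|\mathbb EW\|\ge\tau_0/C_1-C_1\tau^2.\tag{12}$$

In the second coordinate the linear part vanishes, so we expand one order further. We have

$$\mathbb E[e^2\mid s,t,u]=2\chi\delta_0^2+\|\delta'\|^2+2\cdot\mathbf 1\{u=1\}\|\delta''\|^2,$$

and hence $\mathbb E[\chi ue^2]=\|\delta''\|^2/2$. As $\varsigma'$ is even and $\varsigma''$ is odd,

$$(\mathbb EW)_2=\frac{\varsigma'(1)\varsigma''(1)}{2\sqrt2}\|\delta''\|^2+O(\tau^3).\tag{13}$$

If $\tau_0\ge2C_1^2\tau^2$, then (12) gives $\|\mathbb EW\|\gtrsim\tau_0+\tau^2$. Otherwise, for small $\tau$, we have $\|\delta''\|^2=\tau^2-\tau_0^2\ge\tau^2/2$. Then (13) gives $\|\mathbb EW\|\gtrsim\tau^2\gtrsim\tau_0+\tau^2$ as well.

**Step 3: the empirical gradient.** We have $d_{\mathrm s}-2\le\|\phi_{\mathrm s}\|^2\le d_{\mathrm s}+2$. For small $\tau$, both $\|Q-P^*\|_{L^2}$ and $\|Q-P^*\|_{L^4}$ are of order $\tau$. Thus $\|W\|_{L^2}\asymp\|W\|_{L^4}\asymp\tau\sqrt{d_{\mathrm s}}$. For $X=\|\widehat{\mathbb E}_NW\|$,

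$$\mathbb EX^2=\Big(1-\frac1N\Big)\|\mathbb EW\|^2+\frac{\mathbb E\|W\|^2}N\gtrsim\tau_0^2+\tau^4+\frac{d_{\mathrm s}\tau^2}N.\tag{14}$$

Fact 2 also gives $\|X\|_{L^4}\le\|\mathbb EW\|+C\|W\|_{L^4}/\sqrt N\lesssim\|X\|_{L^2}$.

**Step 4: from the gradient to the risk.** Let $D=\max\{1,\|\widehat{\mathbb E}_N\phi_{\mathrm s}\phi_{\mathrm s}^\top\|_{\rm op}\}$. The Hessian of the objective is $2\widehat{\mathbb E}_N[(\varsigma'^2+(\varsigma-Q)\varsigma'')\phi_{\mathrm s}\phi_{\mathrm s}^\top]$, which has operator norm at most $D$ everywhere.

An interior minimizer $\widehat\theta$ has zero gradient, so $\|\widehat\theta-\theta^*\|\ge X/D$. A boundary minimizer has $\|\widehat\theta-\theta^*\|\ge1\ge X/D$, because $X\le\sqrt D$. In both cases Lemma 4 gives $\mathcal E(\widehat\pi)\gtrsim X^2/D^2$.

By Fact 3, $\|D\|_{L^4}\lesssim1$. Hölder's inequality then gives

$$\mathbb EX^2\le\|X/D\|_{L^2}\|X\|_{L^4}\|D\|_{L^4}\lesssim\|X/D\|_{L^2}\|X\|_{L^2}.$$

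Hence $\mathbb E_{\mathcal B}\,\mathcal E(\widehat\pi)\gtrsim\mathbb EX^2$, and (14) completes the proof. ∎

### B.2 Proof of Theorem 3

Consider log-odds $\vartheta^\top g$, where $g\sim\mathcal N(0,I_k)$, $k\le n$ and $\vartheta\in\{\pm n^{-1/2}\}^k$. Two Bernoulli laws whose log-odds differ by $r$ have Kullback–Leibler divergence at most $r^2/8$. For neighboring $\vartheta$, the labeled samples therefore have divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Unlabeled contexts and further independent covariates do not change this. By Fact 4, every estimator with values in the cube has $\max_\vartheta\mathbb E\|\widehat\vartheta-\vartheta\|^2\ge k/n$.

Given a learned policy $\pi$, choose $\widehat\vartheta$ in the cube so that $\varsigma(\widehat\vartheta^\top g)$ is nearest to $\pi$ in $L^2$. Lemma 4 and the triangle inequality give $\|\widehat\vartheta-\vartheta\|^2\lesssim\mathcal E(\pi)$. The worst-case risk is thus $\gtrsim k/n$.

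For the first claim, fix both feature maps and let $g$ consist of the $m$ shared coordinates. For the second, fix $O_\bullet$ and take $g=\phi_\bullet$. For each $\vartheta$, choose the other feature map so that the shared space contains $O_\bullet\vartheta$. A learner confined to $\phi_\bullet$ then faces exactly the experiment above, with $k=d_\bullet$. ∎

### B.3 Proof of Theorem 4

Write $\gamma=\gamma_{\mathrm w}$ and $d=d_{\mathrm w}$. We have $\eta^*=A^{*\top}\gamma$ with $A^*\in\mathbb V$ and $\|A^*\|\le\beta$. The bounds on $H$ follow from Lemma 4 and Lemma 1(4).

For $A\in\mathbb V$, let $L_n(A)$ be the average negative log-likelihood at the logits $\eta^*+A^\top\gamma$. This function is convex. Put $g=-\nabla L_n(0)=H\Delta_0$ and $H_n=\nabla^2L_n(0)$. By (2) and Facts 2 and 3,

$$\|g\|_{L^4}+\|\Delta_0\|_{L^4}+\big(\mathbb E\|H_n-H\|_{\rm op}^4\big)^{1/4}\lesssim\sqrt{d/n}.\tag{15}$$

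**Step 1: local strong convexity.** Apply Fact 3 to the sample second-moment matrix, and Lemma 3 to $F_U=\|U^\top\gamma\|$ with $a=1$. With probability at least $1-Ce^{-n/C}$,

$$\widehat{\mathbb E}_n\gamma\gamma^\top\preceq2I,\qquad \widehat{\mathbb E}_n\min\{\|U^\top\gamma\|,1\}\ge b\quad\text{for all unit }U\in\mathbb V.\tag{16}$$

Let $R=2(\beta+1)/\sqrt b$ and $\|A\|\le1$. On (16), at most a fraction $b/2$ of the sample has $\|\eta^*+A^\top\gamma\|>R$. Lemma 1(4) and Jensen's inequality then give $\nabla^2L_n(A)\succeq K^{-1}e^{-2R}(b/2)^2I$.

Let $c_0$ be the smaller of this constant and $\lambda_{\min}(H)$. Let $\Omega$ be the intersection of (16) with $\{\|g\|\le c_0/2\}$. By (15) and Markov's inequality, $\Pr(\Omega^c)\lesssim d^2/n^2$.

**Step 2: locating the maximizer.** On $\Omega$, the minimizer $A$ of $L_n$ over the unit ball satisfies

$$c_0\|A\|^2\le\langle\nabla L_n(A)+g,A\rangle\le\langle g,A\rangle .$$

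Thus $\|A\|\le\|g\|/c_0\le1/2$. It is interior, so by convexity it is the unique global minimizer $\Delta$. With (15), this bounds $\mathbb E[\mathbf 1_\Omega\|\Delta\|^4]$.

Also $\|\Delta_0\|\le1/2$ on $\Omega$. Strong convexity therefore gives $c_0\|\Delta-\Delta_0\|\le\|\nabla L_n(\Delta_0)\|$.

**Step 3: the remainder.** By Lemma 1(3),

$$\nabla L_n(\Delta_0)=(H_n-H)\Delta_0+\widehat{\mathbb E}_n[\gamma r^\top],\qquad \|r\|\le\|\Delta_0^\top\gamma\|^2 .$$

By (15), the first term has mean square $\lesssim d^2/n^2$. On (16), Cauchy–Schwarz bounds the squared norm of the second by $2\widehat{\mathbb E}_n\|\Delta_0^\top\gamma\|^4$.

Let $\gamma_i,Y_i$ be the values at observation $i$. Then $\Delta_0-Y_i/n$ is independent of $\gamma_i$, and $\|Y_i\|\lesssim\|\gamma_i\|$. By (2) and Fact 2,

$$\|\Delta_0^\top\gamma_i\|_{L^4}\lesssim\|\Delta_0-Y_i/n\|_{L^4}+\frac{\|\gamma_i\|_{L^8}^2}n\lesssim\sqrt{\frac dn}+\frac dn .$$

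Hence $\mathbb E[\mathbf 1_\Omega\|\Delta-\Delta_0\|^2]\lesssim d^2/n^2$. ∎

### B.4 Proof of Corollary 1

**Parts (a) and (b).** On $\Omega^c$, use $\mathcal E(\widehat\pi)\le2\kappa$. On $\Omega$, use (9) or (11). Splitting the penalty in (8) gives

$$I_\lambda(\Delta)\le I_{\lambda/2}(\Delta_0)+\frac{\|\Delta-\Delta_0\|^2}{2\lambda}.$$

Theorem 4, which also implies $\mathbb E[\mathbf 1_\Omega\|\Delta\|^2]\lesssim d_{\mathrm w}/n$, controls every teacher term except $\mathbb EI_{\lambda/2}(\Delta_0)$. We bound this term in three ways.

*First bound.* The covariance of $\Delta_0$ is at most $CI/n$. Thus (8) gives $\mathbb EI_{\lambda/2}(\Delta_0)\lesssim d_{\mathrm w|\mathrm s}/n$.

*Second bound.* For $T\in\mathbb V$, the variable $\langle Y,T\rangle$ has mean zero, and

$$|\langle Y,T\rangle|\le\sqrt2\,\|(H^{-1}T)^\top\gamma_{\mathrm w}\|.\tag{17}$$

By (2) it is subgaussian, so $\mathbb Ee^{t\langle\Delta_0,T\rangle}\le e^{C_2t^2\|T\|^2/n}$ for all $t$ and some constant $C_2$. By (7), $\|T_U\|^2\le\mathbb E_xF_U^2$. For $t=\lambda n/(2C_2)$, it follows that

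$$\mathbb E\exp\Big(t\big\{\langle\Delta_0,T_U\rangle-\tfrac\lambda2\mathbb E_xF_U^2\big\}\Big)\le1 .$$

Use the net from Step 2 of Section 3.3, with $n$ in place of $N$. Passing to the nearest net point changes $U$ by at most $1/n$. By (5) and (7), it changes the expression in braces by at most $(\|\Delta_0\|+2\lambda)/n$. Therefore $\mathbb EI_{\lambda/2}(\Delta_0)\lesssim d_{\mathrm s}\mathcal L_n/n$.

*Third bound.* Under Assumption 4,

$$I_{\lambda/2}(\Delta_0)\le\sup_U\big\{\widehat{\mathbb E}_n\langle Y,T_U\rangle-\tfrac{\lambda\alpha}2\|U\|^2\big\}.$$

By (17) and (7), Lemma 2 applies with $S=Cn\|\widehat{\mathbb E}_n\gamma_{\mathrm w}\gamma_{\mathrm w}^\top\|_{\rm op}\,I_{Kd_{\mathrm s}}$. Fact 3 gives $\mathbb E\operatorname{tr}S\lesssim nd_{\mathrm s}$, and so $\mathbb EI_{\lambda/2}(\Delta_0)\lesssim d_{\mathrm s}/n$.

The first two bounds prove (a). The first and third prove (b).

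**Part (c).** The upper bound follows from (b). For the lower bound, let $\Omega'$ be the part of $\Omega$ on which $\|\Delta\|$ is small enough for Theorem 2. Theorem 4 and Markov's inequality give $\Pr(\Omega'^c)\lesssim d_{\mathrm w}^2/n^2$. By Cauchy–Schwarz, also $\mathbb E[\mathbf 1_{\Omega'^c}\|\Delta_0\|^2]\lesssim d_{\mathrm w}^2/n^2$.

Let $P$ be $\Psi$ or $I$. Since $H\preceq I$, we have $\mathbb E\|P^{1/2}\Delta_0\|^2\ge\operatorname{tr}P/n$. Combining this with $\|P^{1/2}\Delta\|^2\ge\frac12\|P^{1/2}\Delta_0\|^2-\|\Delta-\Delta_0\|^2$ yields

$$\mathbb E\big[\mathbf 1_{\Omega'}\|P^{1/2}\Delta\|^2\big]\ge\frac{\operatorname{tr}P}{2n}-C\frac{d_{\mathrm w}^2}{n^2}.$$

For $P=I$ and $n/d_{\mathrm w}$ large enough, this gives $\mathbb E[\mathbf 1_{\Omega'}\|\Delta\|^2]\ge d_{\mathrm w}/(4n)$. By Jensen's inequality, $\mathbb E[\mathbf 1_{\Omega'}\|\Delta\|^4]\ge d_{\mathrm w}^2/(16n^2)$. The case $P=\Psi$ then gives

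$$\frac mn\lesssim\mathbb E\big[\mathbf 1_{\Omega'}\big(\|\Psi^{1/2}\Delta\|^2+\|\Delta\|^4\big)\big].$$

Integrating the bound of Theorem 2 over $\Omega'$ completes the proof. ∎

## Appendix C. Standard Facts

**Fact 1 (Sudakov–Fernique with means; Vitale 2000, Chatterjee 2005).** Let $(X_i)$ and $(X'_i)$ be finite Gaussian vectors with $\mathbb EX_i=\mathbb EX'_i$ and $\operatorname{Var}(X_i-X_j)\le\operatorname{Var}(X'_i-X'_j)$ for all $i,j$. Then $\mathbb E\max_iX_i\le\mathbb E\max_iX'_i$.

**Fact 2.** For i.i.d. mean-zero random vectors, $\mathbb E\|\sum_{i\le n}Z_i\|^4\le3n^2\,\mathbb E\|Z_1\|^4$. This follows by expanding the fourth power.

**Fact 3.** Let $S_1,\dots,S_n$ be i.i.d. positive semidefinite $k\times k$ matrices with $\|u^\top S_1u\|_{L^p}\le2\nu^2p$ for all unit $u$ and $p\ge1$. For $t\ge0$, with probability at least $1-2e^{-t}$,

$$\Big\|\frac1n\sum_iS_i-\mathbb ES_1\Big\|_{\rm op}\le C(\nu)\Big(\sqrt{\frac{k+t}n}+\frac{k+t}n\Big).$$

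This is Bernstein's inequality with a union bound over a $1/4$-net of the sphere, as in the proof of Theorem 4.6.1 of Vershynin (2018). By (2) and Lemma 1(4), it applies to $\widehat{\mathbb E}\gamma_\bullet\gamma_\bullet^\top$ and to $H_n$.

**Fact 4 (Assouad; Tsybakov 2009, Theorem 2.12).** Suppose that distributions are indexed by $\{\pm1\}^k$ and that neighbors are within total variation distance $1/2$. Then every estimator of the index has worst-case expected Hamming error at least $k/4$.

## References

- Burns, C., et al. (2024). Weak-to-strong generalization: Eliciting strong capabilities with weak supervision. *ICML*.
- Charikar, M., Pabbaraju, C., Shiragur, K. (2024). Quantifying the gain in weak-to-strong generalization. *NeurIPS*.
- Chatterjee, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.
- Dong, Y., Li, Y., Li, Y., Lee, J. D., Lei, Q. (2025). Discrepancies are virtue: Weak-to-strong generalization through lens of intrinsic dimension. arXiv:2502.05075.
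- Elmachtoub, A. N., Grigas, P. (2022). Smart "predict, then optimize". *Management Science* 68.
- Hu, Y., Kallus, N., Mao, X. (2022). Fast rates for contextual linear optimization. *Management Science* 68.
- Ji, J., Xu, R. (2026). Weak-to-strong learning in decision making. arXiv:2607.18467.
- Kakade, S. M., Foster, D. P. (2007). Multi-view regression via canonical correlation analysis. *COLT*.
- Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *JASA* 86.
- Liang, T., Rakhlin, A., Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. *COLT*.
- Mendelson, S. (2015). Learning without concentration. *Journal of the ACM* 62.
- Mulgund, A., Pabbaraju, C. (2025). Relating misfit to gain in weak-to-strong generalization beyond the squared loss. arXiv:2501.19105.
- Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Annals of Statistics* 16.
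- Qi, M., Grigas, P., Shen, Z.-J. M. (2025). Integrated conditional estimation-optimization. *Operations Research*.
- Spokoiny, V. (2012). Parametric estimation. Finite sample theory. *Annals of Statistics* 40.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Vitale, R. A. (2000). Some comparisons for Gaussian processes. *Proceedings of the AMS* 128, 3043–3046.
- Wu, D., Chen, L., Misiakiewicz, T., Mondelli, M. (2026). Improved scaling laws via weak-to-strong generalization in random feature ridge regression. arXiv:2603.05691.
- Xia, E., Wainwright, M. J. (2024). Prediction aided by surrogate training. arXiv:2412.09364.
- Xie, A., Schmidt, L., Duchi, J. (2026). Two mathematical models of knowledge distillation. arXiv:2611.17230.
- Xu, G., Yao, W., Wang, Z., Liu, Y. (2025). Weak-to-strong generalization via Bregman bias–variance decomposition. arXiv:2505.24313.
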